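# The Price of an Obedient Sampler in Status Updating under Two-Way Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a request-driven status update system loses when its sampler must sample the moment a request arrives. Requests and updates pass through first-come first-served servers, and at most $K$ requests are active. We compare the *obedient* sampler of Moltafet, Leinonen, Codreanu, and Yates with a *patient* sampler, which may store requests and answer them later. The two delay sequences are independent and have finite second moments; update delays are i.i.d. and request delays are stationary. We prove that the average age of information (AoI) of the best Wait-1 policy, an obedient stop-and-wait policy, is at most $\rho_K$ times that of any causal patient policy, where $\rho_1=3\sqrt3/4$, $\rho_2\approx2.10$, and $\rho_K=2\sqrt{K-1}$ for $K\ge3$. Each constant is best possible; for $K\ge2$, the matching examples have correlated request delays. With i.i.d. delays, a patient sampler can still beat every obedient policy, however many requests that policy uses, by a factor arbitrarily close to $\sqrt K$. With geometric delays, the supremum of the gain over all service rates and all $K$ is exactly 2. In that case we also find the limit of the minimum AoI as $K\to\infty$. The limit is approached exponentially fast, except at a discrete set of request rates, where the gap is $(C+o(1))/K$ with an explicit $C$.

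## I. Introduction

In many monitoring systems, the monitor decides when a remote sensor is sampled. Its commands travel over a link with random delay, and so do the resulting updates. Moltafet, Leinonen, Codreanu, and Yates [1] modeled this as two queues in a loop. They computed optimal policies for one and two active requests under geometric delays, and they analyzed three simple policies: Zero-Wait-1, Zero-Wait-2, and Wait-1.

Their sampler is strictly obedient, meaning that it samples as soon as a request arrives. Every fluctuation of the request delay therefore appears in the sampling times, and further active requests cannot remove it.

In this paper, we ask how far the results of [1] can be improved by dropping this one rule. Our patient sampler still sends exactly one update per request, over the same servers and under the same limit on active requests. It may, however, keep a request and answer it later. Pipelining then has a second use: stored requests keep the updates flowing while the request link is stalled.

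### A. Contributions

The first part of the paper treats general delays with finite second moments. Update delays are i.i.d., and request delays are stationary and independent of them.

- For every $K$, we determine the largest factor $\rho_K$ by which a patient policy with $K$ active requests can improve on the best Wait-1 policy (Theorem 1). Tightness for $K\ge2$ uses correlated request delays.
- We show that obedient pipelining cannot recover this gain. Against the best obedient policy, with any number of requests and global knowledge, the largest gain is $2\sqrt K-O(1)$ for stationary request delays. For i.i.d. request delays it lies between $\sqrt K$ and $\rho_K$ (Theorem 2).

The second part treats the geometric delays of [1].

- We find the limit of the minimum AoI as $K\to\infty$ and the rate of convergence (Theorem 3). The rate depends on an arithmetic relation between the two service rates.
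- We show that patience improves on Zero-Wait-1 by a factor less than 2, and that its gain over every obedient policy tends to 2 as the request rate tends to zero (Corollary 1).

The lower bounds allow global knowledge of both queues. The policies that we construct use only information available locally at the controller and at the sampler.

### B. Organization

Section II reviews earlier work, and Section III defines the model. Sections IV and V treat general and geometric delays, respectively. Section VI gives numerical values, and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

That deliberate waiting can lower the AoI was shown in [2], [3]. The works [3], [4] solve the one-way problem under a sampling rate constraint, with [4] covering discrete time. Our limiting value in Section V is the optimum of that problem when the rate limit is the request service rate. We also borrow from these works the linearization of the AoI ratio.

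Under two-way delay, Tsai and Wang [5] optimized waiting at both ends of a stop-and-wait system, which corresponds to our patient system with $K=1$. Pan et al. [6] added unreliable transmissions. Wang [7] gave converse and achievability bounds for a sampler that receives queued acknowledgments and needs no request in order to sample. Yang, Moltafet, and Sadjadpour [8] extended [1] by removing the limit on active requests and adding preemption in waiting, while keeping the sampler obedient. To our knowledge, the loss caused by obedience has not been bounded before.

A stored request resembles a unit of harvested energy. For Poisson energy arrivals, instantaneous updates, and battery size $B$, Wu, Yang, and Wu [9] proved a gap of $O((\log B/B)^2)$ to the infinite-battery AoI. We use their idea of sampling more slowly when the store is low and faster when it is high. Battery-dependent thresholds were shown to be optimal in [10]. In our system, by contrast, the supply of requests is driven by the sampler's own deliveries, and both links have random delay. Finally, piecewise linear costs are known to produce fast and slow regimes in cost–delay tradeoffs for queues [11], [12]. Theorem 3 finds such a dichotomy for the AoI, with the exact constant in the slow regime.

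## III. System Model and AoI Definition

### A. System Model

*1) Request Messaging:* Time is slotted. Request $i\ge1$ is generated at time $r_i$ and needs $X_i$ slots at the first-come first-served controller server. It reaches the sampler at
$$a_i=\max\{r_i,a_{i-1}\}+X_i .$$

*2) Status Updating:* The sampler answers requests in order and takes sample $i$ at a time $s_i\ge a_i$. The update enters service at the sampler server at $b_i=\max\{s_i,d_{i-1}\}$ and is delivered at $d_i=b_i+Y_i$. Quantities with index $i\le0$ are zero, unless defined as differences below. An *obedient* sampler must use $s_i=a_i$. A *patient* sampler may use any $s_i\ge a_i$.

*3) Delays:* The $X_i$ and $Y_i$ are positive integers with finite second moments. The two sequences are independent, the $Y_i$ are i.i.d., and the $X_i$ are stationary. We write $X,Y$ for independent generic delays, $m=\mathbb E[X]$, $y=\mathbb E[Y]$, and $\sigma_X^2=\operatorname{Var}X$. In the *geometric model* of [1], both sequences are i.i.d. geometric, with $m=1/\gamma$ and $y=1/\mu$.

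*4) System Capacity:* Request $i$ is active from $r_i$ to $d_i$, including any time for which it is stored. The $K$-Packet system requires $r_i\ge d_{i-K}$. The *Zero-Wait-$K$ controller* uses $r_i=d_{i-K}$.

*5) Policies:* A policy is causal, may be randomized, and may use the distributions and the entire past of both links. We require $\mathbb E[d_N]<\infty$ for all $N$. The *Wait-1* policy of [1], with integer parameter $\beta\ge1$, is obedient and uses $r_{i+1}=d_i+(\beta-Y_i)_+$. The case $\beta=1$ is Zero-Wait-1.

### B. AoI Definition

The AoI is $\delta^t=t-s_i$ for $d_i\le t<d_{i+1}$, and it is not truncated. With $A_N=\sum_{t=0}^{d_N-1}\delta^t$, we define the average AoI as in [3]:
$$\Delta=\limsup_{N\to\infty}\frac{\mathbb E[A_N]}{\mathbb E[d_N]} .$$
For the policies of [1], this agrees with the time average. We compare three infima of $\Delta$:

- $\Delta_K$, over patient policies in the $K$-Packet system;
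- $\Delta^{\rm ob}$, over obedient policies with no limit on active requests;
- $\Delta^{\rm W}$, over Wait-1 policies.

Clearly $\Delta^{\rm ob}\le\Delta^{\rm W}$, and $\Delta^{\rm ob}$ is a lower bound for every policy in [1].

Let $G_i=s_{i+1}-s_i$ and $T_i=d_i-s_i$. Summing the age between deliveries gives
$$A_N+\frac{d_N}2=\sum_{i=0}^{N-1}\Big(\frac{G_i^2}2+G_iT_{i+1}\Big)+\frac{T_N^2}2. \tag{1}$$
Let $I_i=b_{i+1}-b_i$, so that $I_i\ge Y_i$. Replacing each time stamp $s_i$ by $b_i$ can only lower the age, and $Y_{i+1}$ is independent of $I_i$. Hence
$$\mathbb E\Big[A_N+\frac{d_N}2\Big]\ge\frac12\sum_{i=0}^{N-1}\mathbb E[I_i^2]+y\,\mathbb E[b_N]+\frac{\mathbb E[Y^2]}2, \tag{2}$$
with equality if $s_i=b_i$ for all $i$.

We write $\langle f\rangle$ for the limit of $N^{-1}\sum_{i<N}\mathbb E[f_i]$, taken along a subsequence on which all the averages in question converge.

**Lemma 1.** *(a) If a policy has finite average AoI $\Delta=y-\frac12+\theta$, then*
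$$\langle I^2\rangle\le2\theta\langle I\rangle,\qquad \langle(I-\theta)^2\rangle\le\theta^2,\qquad m\le\langle I\rangle\le2\theta .$$
*(b) If $s_i=b_i$ for all $i$, $\tau>0$, and $\limsup_N N^{-1}\sum_{i<N}\mathbb E[(I_i-\tau)^2]\le\tau^2$, then $\Delta\le y-\frac12+\tau$.*

*Proof.* Since $\mathbb E[d_N]=\mathbb E[b_N]+y$ and $b_N\ge N$, (2) gives $\sum_{i<N}\mathbb E[I_i^2]\le(2\theta+o(1))\mathbb E[b_N]$. By the Cauchy–Schwarz inequality, $\mathbb E[b_N]/N\le2\theta+o(1)$. This proves the first inequality and $\langle I\rangle\le2\theta$. The second inequality is a rearrangement of the first, and $\langle I\rangle\ge m$ because $b_N\ge\sum_{i\le N}X_i$.

In (b), the hypothesis reads $\sum_{i<N}\mathbb E[I_i^2]\le2\tau\mathbb E[b_N]+o(N)$, and (2) holds with equality. ∎

## IV. Average AoI Bounds for General Delays

Define
$$\rho_1=\frac{3\sqrt3}4,\qquad \rho_2=\sqrt{\frac{71+17\sqrt{17}}{32}}\approx2.0998,\qquad \rho_K=2\sqrt{K-1}\quad(K\ge3).$$

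### A. $K$-Packet System: Lower Bound

We first bound the AoI of Wait-1 by a second moment of the round-trip delay. We then show that any patient policy with a small AoI forces this moment to be small.

**Lemma 2.** *If $0<c\le\tau$ and $\mathbb E[(X+Y-c)^2]+\frac14\le\tau^2$, then $\Delta^{\rm W}\le y-\frac12+\tau$.*

*Proof.* Let $t=\tau-m$, and let $\beta$ be a positive integer nearest to $t$. If $Y>\beta$ or $t<\frac12$, then $\max\{Y,\beta\}=Y\ge t$. Otherwise, $|\max\{Y,\beta\}-t|\le\frac12$. Under Wait-1, $I_i=\max\{Y_i,\beta\}+X_{i+1}$ for $i\ge1$, so
$$\mathbb E[(I_i-\tau)^2]\le\sigma_X^2+\tfrac14+\mathbb E[(Y+m-\tau)_+^2]\le\tfrac14+\mathbb E[(X+Y-c)^2].$$
The last step uses $c\le\tau$. Now apply Lemma 1(b). ∎

**Lemma 3.** *Suppose a patient policy in the $K$-Packet system has finite average AoI $y-\frac12+\theta$. If $K=1$, then*
$$\mathbb E\big[(X+Y-\tfrac34\theta)^2\big]\le\rho_1^2\theta^2. \tag{3}$$
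*If $K\ge2$, then, with $W=Y-1$, $c_2=(7+\sqrt{17})/8$, and $c_K=2$ for $K\ge3$,*
$$\mathbb E[(X-c_K\theta)^2]+\mathbb E[W^2-4\theta W]\le\rho_K^2\theta^2. \tag{4}$$

*Proof.* See Appendix A. ∎

### B. Obedient Sampler: Lower Bound

**Lemma 4.** *(a) For i.i.d. request delays, $\Delta^{\rm ob}\ge y-\frac12+\sigma_X$.*

*(b) In the geometric model, $\Delta^{\rm ob}\ge y+m-1$.*

*(c) If every $K$th request has delay $M$, then $\Delta^{\rm ob}\ge y-\frac12+M/(1+\sqrt K)$.*

*Proof.* See Appendix B. ∎

### C. A Patient Policy for Stalling Request Links

Let $Y\equiv1$ and $X_i\in\{1,M\}$. Call a request *long* if its delay is $M$, and *short* otherwise. Let $p$ be the probability that a request is long. Let $\pi$ be the probability that a request is long and that at least one of its $K-1$ predecessors is also long.

We use the Zero-Wait-$K$ controller. Fix $0<\vartheta<1/K$, and put $\tau=\lfloor\vartheta M\rfloor$ and $L=\lceil M/K\rceil+1$. The sampler uses $s_1=a_1$ and
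$$s_{i+1}=\begin{cases}s_i+\tau,& a_{i+K}\le s_i+\tau,\\ \max\{s_i+L,\ a_{i+1}\},&\text{otherwise.}\end{cases} \tag{5}$$
Thus it samples quickly while all $K$ requests come back, and it spreads its stored requests evenly over a stall. The rule is causal because $L\ge\tau$.

**Lemma 5.** *If*
$$Kp\,(1/K-\vartheta)^2+\pi(1-\vartheta)^2<\vartheta^2, \tag{6}$$
*then policy (5) has $\Delta\le\vartheta M+\frac12$ for all sufficiently large $M$.*

*Proof.* See Appendix C. ∎

### D. The Largest Possible Gain

**Theorem 1.** *Under the assumptions of Section III, for every $K\ge1$,*
$$\Delta^{\rm W}\le\rho_K\,\Delta_K .$$
*For no $K$ can $\rho_K$ be replaced by a smaller constant, even if $Y\equiv1$ and the stationary request delays take only two values. For $K=1$, this remains true for i.i.d. request delays.*

*Proof.* Take a patient policy with $\Delta=y-\frac12+\theta$. Write $\rho=\rho_K$ and $\tau=\rho\theta+(\rho-1)(y-\frac12)$. Then $y-\frac12+\tau=\rho\Delta$, so it suffices to check the hypothesis of Lemma 2. Note that
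$$\tau^2\ge\rho^2\theta^2+2\rho(\rho-1)\theta\,(y-\tfrac12). \tag{7}$$

For $K=1$, we have $I_i\ge2$ for $i\ge1$, and hence $\theta\ge1$. The last term of (7) is then at least $\rho_1(\rho_1-1)>\frac14$. By (3), we may take $c=\frac34\theta$.

For $K\ge2$, take $c=c_K\theta+y-\frac12$. Since $\rho\ge2\ge c_K$, we have $c\le\tau$. Moreover,
$$\begin{aligned}\mathbb E[(X+Y-c)^2]+\tfrac14&=\mathbb E[(X-c_K\theta)^2]+\operatorname{Var}Y+(m-c_K\theta)+\tfrac12\\&\le\rho^2\theta^2+4\theta(y-1)+\theta+\tfrac12\\&\le\rho^2\theta^2+4\theta(y-\tfrac12)\le\tau^2 .\end{aligned}$$
The second line uses (4), $\operatorname{Var}Y\le\mathbb E[W^2]$, $m\le2\theta$, and $c_K\ge1$. The third uses $\theta\ge\frac12$, (7), and $\rho\ge2$.

For tightness, use the setting of Section IV-C. Under Wait-1, $I_i=\beta+X_{i+1}$, so $\mathbb E[I_i^2]\ge2\sigma_X\mathbb E[I_i]$. By (2),
$$\Delta^{\rm W}\ge\sigma_X=(M-1)\sqrt{p(1-p)} .$$
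If $\pi=0$, then (6) holds whenever $\sqrt p/(\sqrt K+K\sqrt p)<\vartheta<1/K$. Letting $M\to\infty$ and then decreasing $\vartheta$, the supremum of $\Delta^{\rm W}/\Delta_K$ is at least
$$\sqrt{1-p}\,\big(\sqrt K+K\sqrt p\big). \tag{8}$$
Each of the following processes has $\pi=0$ and makes (8) equal to $\rho_K$:

- For $K=1$, i.i.d. delays with $p=1/4$.
- For $K=2$, the stationary two-state Markov chain with no two consecutive long requests and $p=(9-\sqrt{17})/16$.
- For $K\ge3$, every $K$th request is long, with a uniformly random phase, so that $p=1/K$. ∎

Next, we replace Wait-1 by the best obedient policy. Let $R_K^{\rm iid}$ and $R_K^{\rm st}$ be the suprema of $\Delta^{\rm ob}/\Delta_K$ over the models of Section III with i.i.d. and with stationary request delays, respectively.

**Theorem 2.** *We have $R_1^{\rm iid}=3\sqrt3/4$ and, for every $K\ge1$,*
$$\sqrt K\le R_K^{\rm iid}\le\rho_K,\qquad 2\sqrt K-2<R_K^{\rm st}\le\rho_K\le2\sqrt K .$$

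*Proof.* The upper bounds follow from Theorem 1. By Lemma 4(a), the $K=1$ example above also applies to $\Delta^{\rm ob}$.

For i.i.d. delays, $\pi\le Kp^2$, so $\vartheta=\sqrt{p/K+Kp^2}$ satisfies (6) when $p$ is small. Lemmas 4(a) and 5 give $R_K^{\rm iid}\ge\sqrt{(1-p)/(1/K+Kp)}$. This tends to $\sqrt K$ as $p\to0$.

If every $K$th request is long, (6) holds for $1/(2K)<\vartheta<1/K$. Lemma 4(c) then gives $R_K^{\rm st}\ge2K/(1+\sqrt K)>2\sqrt K-2$. ∎

**Remark 1.** For i.i.d. delays and $K\ge2$, Theorem 2 determines the gain only to within a factor of two. We have not found the exact value of $R_K^{\rm iid}$.

## V. Optimal Control for Geometric Delays

This section concerns the geometric model, with $0<\gamma,\mu\le1$ and $\bar\mu=1-\mu$. For integers $k\ge1$, let
$$v_k=\mathbb E[\max\{Y,k\}]=k+\frac{\bar\mu^k}\mu,\qquad w_k=\mathbb E[\max\{Y,k\}^2]=k^2+\bar\mu^k\Big(\frac{2k+1}\mu+\frac{2\bar\mu}{\mu^2}\Big).$$
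Let $n_0$ be the largest minimizer of $w_k/v_k$. If $m<v_{n_0}$, put $n=n_0$. Otherwise, define $n\ge n_0$ by $v_n\le m<v_{n+1}$. Set
$$\theta_\infty=\begin{cases}\dfrac{w_n}{2v_n},&m<v_{n_0},\\[2mm]\dfrac{w_n+(2n+1)(m-v_n)}{2m},&m\ge v_{n_0},\end{cases}\qquad\Delta_\infty=y-\tfrac12+\theta_\infty .$$
We call $(\gamma,\mu)$ *resonant* if $m=v_n$. Equivalently, $1/\gamma=n+\bar\mu^n/\mu$ for some integer $n\ge n_0$.

### A. Convergence in the Number of Active Requests

Let $q_i$ be the number of requests that have reached the sampler by time $b_i$, minus $i$. A *threshold policy* uses the Zero-Wait-$K$ controller and the sampling rule
$$s_{i+1}=\max\{d_i,\ s_i+k(q_i),\ a_{i+1}\}, \tag{9}$$
where $k(\cdot)$ takes positive integer values. Under (9), $s_i=b_i$. The sampler needs to know only its number of stored requests and whether its own server is busy.

**Theorem 3.** *In the geometric model, every patient policy has $\Delta\ge\Delta_\infty$, whatever its number of active requests. For fixed $(\gamma,\mu)$, as $K\to\infty$:*

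*(a) If $(\gamma,\mu)$ is not resonant, then $\Delta_K-\Delta_\infty\le e^{-\Omega(K)}$. If also $\gamma<1$, then $\Delta_K-\Delta_\infty=e^{-\Theta(K)}$.*

*(b) If $(\gamma,\mu)$ is resonant, then*
$$\lim_{K\to\infty}K(\Delta_K-\Delta_\infty)=\frac{\kappa\,\nu}{2m^2},$$
*where $\kappa=\min\{1,\ n+\frac12-\theta_\infty\}>0$ and $\nu=m(m-1)+w_n-v_n^2$.*

*In both cases, the upper bounds are obtained with threshold policies.*

*Proof.* See Appendix D. ∎

The two regimes come from the slotting of time. When $v_n<m<v_{n+1}$, the thresholds $n$ and $n+1$ are both part of the optimal mixture. The sampler can switch between them to steer its stock at no cost. At resonance, only the threshold $n$ is free, and every correction costs a fixed amount.

### B. Comparison with the Obedient Sampler

**Corollary 1.** *In the geometric model, $\Delta^{\text{Zero-Wait-1}}<2\Delta_K$ for all $\gamma$, $\mu$, and $K$. For each fixed $\mu$,*
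$$\lim_{\gamma\to0}\ \lim_{K\to\infty}\frac{\Delta^{\rm ob}}{\Delta_K}=2 .$$

*Proof.* By [1, Theorem 2], or directly from (2),
$$\Delta^{\text{Zero-Wait-1}}=2y-1+\frac{m^2}{m+y}<2y-1+m .$$
Jensen's inequality gives $\theta_\infty\ge m/2$, so the right side is at most $2\Delta_\infty$. As $\gamma\to0$, we have $n=m+O(1)$ and $\theta_\infty\le w_{n+1}/(2m)=m/2+O(1)$. Lemma 4(b) and Theorem 3 complete the proof. ∎

## VI. Numerical Results

Table I evaluates the closed-form expressions. The Zero-Wait columns use the formulas of [1].

**Table I. Average AoI in the geometric model**

| $(\gamma,\mu)$ | Zero-Wait-1 | Zero-Wait-2 | Obedient lower bound | $\Delta_\infty$ | $\Delta_K-\Delta_\infty$ |
|---|---|---|---|---|---|
| (0.4, 0.5) | 4.389 | 4.244 | 3.500 | 3.000 | $\sim0.4/K$ |
| (0.4, 0.8) | 3.167 | 2.859 | 2.750 | 2.055 | exponential |
| (0.4, 1) | 2.786 | 2.500 | 2.500 | 1.800 | exponential |
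| (0.1, 0.8) | 10.389 | 10.258 | 10.250 | 5.750 | exponential |

In the last three rows, Zero-Wait-2 is within 4% of the bound for all obedient policies, yet $\Delta_\infty$ is 28–44% below Zero-Wait-2. The first row, a parameter pair used in [1], is resonant with $n=2$.

For other delay distributions, two requests already give a substantial gain. With i.i.d. two-valued request delays, $K=2$, and $p=0.1$, condition (6) holds for $\vartheta=0.17$. For large $M$, policy (5) then beats every obedient policy by a factor greater than 1.76.

## VII. Conclusions

We measured the cost of requiring the sampler to answer requests immediately. For stationary request delays and independent i.i.d. update delays, both with finite second moments, patience improves on Wait-1 by at most the sharp factor $\rho_K$. Gains of order $\sqrt K$ persist against all obedient policies, even for i.i.d. delays. For geometric delays, the sharp factor is 2, and the convergence in $K$ is exponential except at resonant rates. The exact value of $R_K^{\rm iid}$ for $K\ge2$ remains open.

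## VIII. Appendix

### A. Proof of Lemma 3

Divide all times, including $W$, by $\theta$. Lemma 1 then gives
$$\langle(I-1)^2\rangle\le1,\qquad m\le2,$$
and we have $0\le W_i\le Y_i\le I_i$ for $i\ge1$.

*1) The case $K=1$:* For $z\ge0$,
$$(z-\tfrac34)^2\le\tfrac9{16}+\tfrac98(z-1)_+^2 .$$
This is clear for $z\le1$. For $z\ge1$, the difference of the two sides is $(z-3)^2/8$. Since $I_i\ge Y_i+X_{i+1}$, we have $\mathbb E[(X+Y-1)_+^2]\le1$. Hence $\mathbb E[(X+Y-\frac34)^2]\le\frac{27}{16}=\rho_1^2$.

*2) The case $K\ge3$:* Request $i$ is generated no earlier than $d_{i-K}$ and arrives no later than $b_i$. Its service period therefore lies in $[b_{i-K},b_i)$, and the points $b_j$ cut it into at most $K$ pieces.

Let $h(u)=u(Ku-4)_+$. On $[0,\infty)$, this function is convex and nondecreasing with $h(0)=0$, so it is superadditive. By Jensen's inequality, the values of $h$ on the pieces of request $i$ sum to at least $Kh(X_i/K)\ge X_i(X_i-4)$. Service periods are disjoint, so the values of $h$ on all pieces in $[b_j,b_{j+1})$ sum to at most $h(I_j)$. Thus
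$$\mathbb E[X(X-4)]\le\langle h(I)\rangle .$$
Also, $\mathbb E[W(W-4)]\le\langle g(I)\rangle$ for the nondecreasing function $g(u)=u(u-4)_+$.

We claim that
$$h(u)+g(u)\le2(K-1)(u-1)^2+2(K-3),\qquad u\ge0 .$$
For $u\le4/K$, the left side is zero. For $u>4/K$, the right side minus $h(u)$ equals $(K-2)(u-2)^2$, which is at least $g(u)$.

Averaging gives $\mathbb E[X(X-4)]+\mathbb E[W(W-4)]\le4K-8$. Adding 4 yields (4).

*3) The case $K=2$:* Let $c=c_2$, $\alpha=c^2/(2c-2)\approx2.476$, and $f(u)=\alpha(u-1)_+^2$. Direct calculation gives $c^2+\alpha=\rho_2^2$.

The quadratic $\frac\alpha2(x-2)^2-x(x-2c)$ has a positive leading coefficient and zero discriminant. Also, $x(x-2c)\le0$ for $0\le x\le2$. Hence
$$x(x-2c)\le2f(x/2),\qquad x\ge0. \tag{10}$$

For $i\ge2$, write $X_i=P_i+Q_i$, where $P_i$ and $Q_i$ are the amounts of service that request $i$ receives in $[b_{i-2},b_{i-1})$ and in $[b_{i-1},b_i)$. We claim that
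$$X_i(X_i-2c)+W_{i-1}(W_{i-1}-2-X_i)\le f(P_i)+f(\max\{Q_i,W_{i-1}\}). \tag{11}$$
If $W_{i-1}\le X_i+2$, this follows from (10) and the convexity of $f$. Otherwise, $X_i^2\le X_iW_{i-1}$, so the left side is at most $W_{i-1}(W_{i-1}-2)\le f(W_{i-1})$.

Request $j+2$ enters service only after update $j$ is delivered and request $j+1$ has arrived. Therefore
$$I_j\ge\max\{Q_{j+1},W_j\}+P_{j+2}.$$
Sum (11) over $i$, and use the superadditivity of $f$ and the independence of $X_i$ and $W_{i-1}$. This gives
$$\mathbb E[X(X-2c)]+\mathbb E[W^2]-(2+m)\mathbb E[W]\le\langle f(I)\rangle\le\alpha .$$
Since $m\le2$, adding $c^2$ yields (4). ∎

### B. Proof of Lemma 4

Suppose that, for some $\tau\ge0$,
$$\sum_{i<N}\mathbb E[(G_i-\tau)^2]\ge N\tau^2-O(1). \tag{12}$$
Then $\frac12\sum_{i<N}\mathbb E[G_i^2]\ge\tau\mathbb E[s_N]-O(1)$. In (1), we have $T_{i+1}\ge Y_{i+1}$, and $Y_{i+1}$ is independent of $G_i$. Also, $T_N^2/2\ge(\tau+y)T_N-(\tau+y)^2/2$. Hence
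$$\mathbb E[A_N+d_N/2]\ge(\tau+y)\mathbb E[d_N]-O(1),$$
so $\Delta\ge y-\frac12+\tau$.

For an obedient sampler, $G_i=Z_i+X_{i+1}$, where $Z_i=(r_{i+1}-a_i)_+$. If the request delays are i.i.d., then $X_{i+1}$ is independent of $Z_i$, and
$$\mathbb E[(G_i-\tau)^2]\ge\sigma_X^2+(m-\tau)_+^2 .$$
Thus (12) holds with $\tau=\sigma_X$. In the geometric model, $\sigma_X^2=m(m-1)$, so (12) holds with $\tau=m-\frac12$. In (c), every $K$th interval has $G_i\ge M$. Then (12) holds when $(M-\tau)^2=K\tau^2$, that is, with $\tau=M/(1+\sqrt K)$. ∎

### C. Proof of Lemma 5

Take $M$ large enough that $\tau\ge K+1$. Since $Y\equiv1$, we have $b_i=s_i$, and requests $i+1,\dots,i+K$ have all been generated by time $s_i+1$. We use three facts.

First, if these $K$ requests are all short, then $a_{i+K}\le s_i+1+K$, so $I_i=\tau$.

Second, $a_{i+1}\le s_i+1+X_{i+1}$. Hence $\tau\le I_i\le M+1$, and $I_i>L$ is possible only if request $i+1$ is long.

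Third, let $i\ge K$ and $j=i+1$. Suppose request $j$ is long and its $K-1$ predecessors are short. Then
$$a_j\le s_{j-K}+K+M\le s_{j-K}+KL .$$
If $I_i>L$, then $a_j>s_i+L$. For each $k\in\{j-K,\dots,j-2\}$, this gives $a_{k+K}\ge a_j>s_k+\tau$, so $I_k\ge L$. But then $s_i+L\ge s_{j-K}+KL\ge a_j$, a contradiction. Hence $I_i\le L$.

Together, these facts give, for $i\ge K$,
$$\mathbb E[(I_i-\tau)^2]\le Kp(L-\tau)^2+\pi(M+1-\tau)^2 .$$
By (6), the right side is at most $\tau^2$ for large $M$. Now apply Lemma 1(b). ∎

### D. Proof of Theorem 3

Constants in this proof may depend on $\gamma$, $\mu$, and a parameter $\varepsilon$, but not on $K$.

*1) Cost identity:* We have $v_{k+1}>v_k$ and $w_{k+1}-w_k=(2k+1)(v_{k+1}-v_k)$. So $w_{k+1}/v_{k+1}$ is a weighted mean of $w_k/v_k$ and $2k+1$. By the choice of $n_0$,
$$2n_0-1\le w_{n_0}/v_{n_0}<2n_0+1,$$
and by induction $w_k/v_k<2k+1$ for all $k\ge n_0$. Consequently, $\frac12\le\theta_\infty<n+\frac12$.

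Let $\ell=\theta_\infty$ if $m<v_{n_0}$, and $\ell=n+\frac12$ otherwise. In the resonant case, $\ell=n$ is also allowed. Put
$$J_i=\max\{Y_i,n\},\qquad e_i=\tfrac12\big[(I_i-\ell)^2-(J_i-\ell)^2\big],\qquad\lambda=\ell-\theta_\infty .$$
Since $|\ell-n|\le\frac12$, the value $J_i$ is a nearest integer to $\ell$ among integers that are at least $Y_i$. Hence $e_i\ge0$. For each choice of $\ell$, we have $w_n/2-\ell v_n=-\lambda m$, and therefore
$$\Gamma:=\tfrac12\langle I^2\rangle-\theta_\infty\langle I\rangle=\langle e\rangle+\lambda(\langle I\rangle-m). \tag{13}$$
By Lemma 1(a), every policy with finite AoI satisfies
$$\Gamma\le(\Delta-\Delta_\infty)\langle I\rangle. \tag{14}$$
With $\ell=\theta_\infty$ or $\ell=n+\frac12$ as above, $\lambda\ge0$. So $\Gamma\ge0$, and $\Delta\ge\Delta_\infty$.

Under a threshold policy, $(q_i)$ is a finite Markov chain, so the averages converge. Then (14) is an equality by (2), and $\Delta-\Delta_\infty\le\Gamma/m$.

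*2) The stock of requests:* Realize the geometric request delays by tossing an independent coin with success probability $\gamma$ in each slot. A success completes the request in service. If there is none, the success is *wasted*. Let $C_i$ and $D_i$ count the successes and the wasted successes in $[b_i,b_{i+1})$. Under any $K$-Packet policy,
$$0\le q_i\le K-1,\qquad q_{i+1}=q_i+C_i-D_i-1 .$$
Wald's identity gives $m\langle C\rangle=\langle I\rangle$. Since $q_i$ is bounded,
$$\langle I\rangle-m=m\langle D\rangle. \tag{15}$$

Now consider a threshold policy with $K\ge2$ and $k(\cdot)\le n+1$. At time $b_i$, the request link holds $K-1-q_i$ requests, so
$$D_i\le(q_i+C_i-K+1)_+. \tag{16}$$
If $q_i\ge1$, then $I_i=\max\{Y_i,k(q_i)\}$. In this case $C_i$ is distributed as $C^{(k)}$ with $k=k(q_i)$, where $C^{(k)}$ is the number of successes in $\max\{Y,k\}$ slots and has mean $v_k/m$.

If $q_i=0$, the interval is extended, if necessary, to the first success, so $C_i$ is distributed as $\max\{C^{(k)},1\}$. In all states, $I_i$ and $C_i$ have a conditional exponential moment that is bounded uniformly in $K$.

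**Lemma 6.** *Fix $0<\varepsilon\le\frac12$. For such a threshold policy:*

*(a) If $k(q)=k$ for all $q<\varepsilon K$ and $v_k>m$, then $\langle\mathbf 1\{q=0\}\rangle=e^{-\Omega(K)}$.*

*(b) If $k(q)=k$ for all $q\ge(1-\varepsilon)K$ and $v_k<m$, then $\langle D\rangle=e^{-\Omega(K)}$.*

*Proof.* (a) Choose $\eta>0$ with $r=\mathbb E[e^{-\eta(C^{(k)}-1)}]<1$. By (16), $q_{i+1}\ge\min\{q_i+C_i-1,K-2\}$, and always $q_{i+1}\ge q_i-1$. Use the first bound when $q_i<\varepsilon K$ and the second otherwise. This gives
$$\mathbb E[e^{-\eta q_{i+1}}\mid q_i]\le re^{-\eta q_i}+O(e^{-\eta\varepsilon K}).$$
Averaging yields $\langle e^{-\eta q}\rangle=O(e^{-\eta\varepsilon K})$.

(b) Choose a small $\eta>0$ with $r=\mathbb E[e^{\eta(C^{(k)}-1)}]<1$. Since $q_{i+1}\le q_i+C_i-1$,
$$\mathbb E[e^{\eta(q_{i+1}-K)}\mid q_i]\le re^{\eta(q_i-K)}+O(e^{-\eta\varepsilon K}).$$
Thus $\langle e^{\eta(q-K)}\rangle=O(e^{-\eta\varepsilon K})$. Apply (16) and $x_+\le e^{\eta x}/\eta$. ∎

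*3) Proof of part (a):* If $m<v_{n_0}$, use $k(q)\equiv n_0$; here $\lambda=0$. If $v_n<m<v_{n+1}$, use $k(q)=n+1$ for $q<K/2$ and $k(q)=n$ otherwise. In both cases, $e_i=0$ unless $q_i=0$. Then (13), (15), and Lemma 6 give $\Gamma\le e^{-\Omega(K)}$.

For the lower bound, let $J_i'=\max\{Y_i,n+1\}$. Since $\ell\le n+\frac12$, every policy has $e_i\ge(I_i-J_i')_+$. Also, $X_i\le I_{i-K}+\dots+I_{i-1}$. Summing over these $K$ intervals and applying Jensen's inequality gives
$$K\langle e\rangle\ge\mathbb E[(X-Kv_{n+1})_+]\ge(1-\gamma)^{\lceil Kv_{n+1}\rceil}.$$
Combine this with (13) and (14), noting that $\langle I\rangle$ is bounded for near-optimal policies by Lemma 1(a).

*4) Preliminaries for part (b):* Take $\ell=n$, so that $\lambda>-\frac12$ and $\kappa=\min\{1,\frac12+\lambda\}$. Put
$$u_i=I_i-J_i,\qquad z_i=mq_i,\qquad\zeta_i=z_{i+1}-z_i .$$
Write $u_+$ and $u_-$ for the positive and negative parts of $u$. Since $\mathbb E[J_i]=m$, (15) becomes
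$$\langle u_+\rangle=\langle u_-\rangle+m\langle D\rangle. \tag{17}$$

Let $S_i(t)$ be $m$ times the number of successes in the first $t$ slots after $b_i$, minus $t$. Given the history $\mathcal H_i$ at time $b_i$ and the value $Y_i$, this is a martingale with variance $m-1$ per slot. Both $I_i$ and $J_i$ are stopping times. We have
$$\zeta_i=\xi_i+\big(S_i(I_i)-S_i(J_i)\big)+u_i-mD_i,\qquad\xi_i=J_i-m+S_i(J_i).$$
Wald's identities give $\mathbb E[\xi_i^2]=\nu$, $\mathbb E[(S_i(I_i)-S_i(J_i))^2]=(m-1)\mathbb E|u_i|$, and
$$\mathbb E[\zeta_i\mid\mathcal H_i]=\mathbb E[u_i-mD_i\mid\mathcal H_i]. \tag{18}$$

Along any sequence of policies,
$$\langle u^2\rangle\to0\quad\Longrightarrow\quad\langle\zeta^2\rangle\to\nu. \tag{19}$$
Indeed, (17) gives $\langle D\rangle\to0$. Since $D_i\le J_i+|u_i|$, for every $R>0$ we have
$$D_i^2\le2RD_i+4J_i^2\mathbf 1\{J_i>R\}+4u_i^2 .$$
Hence $\langle D^2\rangle\to0$, and so $\langle(\zeta-\xi)^2\rangle\to0$.

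*5) Lower bound in part (b):* We have $e_i\ge u_i^2/2$. This is an equality if $Y_i\le n$, and $u_i\ge0$ if $Y_i>n$. Since $u_i$ is an integer and $\langle u_-\rangle\le\langle u_+\rangle$, (13) gives
$$\Gamma\ge\tfrac\kappa2\langle u^2\rangle,\qquad\Gamma\ge(\tfrac12+\lambda)\langle u_+\rangle+(\tfrac12-\lambda)\langle u_-\rangle\ge\kappa\langle u_+\rangle .$$
The sequence $z_i^2$ is bounded, so $\langle2z\zeta+\zeta^2\rangle=0$. By (17), (18), and $0\le z_i\le mK$,
$$\langle\zeta^2\rangle=2\langle z(mD-u)\rangle\le2mK\langle u_+\rangle .$$
Thus $\Gamma\ge\kappa\langle\zeta^2\rangle/(2mK)$.

Take any sequence of policies with $K\to\infty$ along which $K(\Delta-\Delta_\infty)$ is bounded. By (14), $\Gamma\to0$. Hence $\langle u^2\rangle\to0$, $\langle I\rangle\to m$, and $\langle\zeta^2\rangle\to\nu$. Using (14) again,
$$\liminf K(\Delta-\Delta_\infty)\ge\frac{\kappa\nu}{2m^2}.$$

*6) Upper bound in part (b):* Fix $0<\varepsilon<\frac12$, and use the thresholds
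$$k(q)=\begin{cases}n+1,&q<\varepsilon K,\\ n-1,&q\ge(1-\varepsilon)K\text{ and }\lambda>\frac12,\\ n,&\text{otherwise.}\end{cases}$$
The second case is admissible because $\lambda>\frac12$ implies $n\ge2$.

Let $V$ be a function whose derivative is 0 up to $\varepsilon mK$, is 1 from $(1-\varepsilon)mK$ on, and is linear in between. Taylor's inequality and (18) give
$$0=\langle V(z+\zeta)-V(z)\rangle\le\langle V'(z)(u-mD)\rangle+\frac{\langle\zeta^2\rangle}{2(1-2\varepsilon)mK}.$$
Here $u_i>0$ only where $V'=0$, and $u_i<0$ only where $V'=1$. By (16),
$$\langle(1-V'(z))D\rangle\le\langle(C+1-\varepsilon K)_+\rangle\le e^{-\Omega(K)} .$$
With (17), this yields
$$\langle u_+\rangle\le\frac{\langle\zeta^2\rangle}{2(1-2\varepsilon)mK}+e^{-\Omega(K)}. \tag{20}$$
Since $|\zeta_i|\le m(C_i+1)$, the average $\langle\zeta^2\rangle$ is bounded, and so $\langle|u|\rangle=O(1/K)$.

When $q_i\ge1$, we have $|u_i|\le1$ and $e_i=|u_i|/2$. By Lemma 6(a), the state $q_i=0$ contributes only exponentially small terms. Hence $\langle u^2\rangle\to0$, so $\langle\zeta^2\rangle\to\nu$ by (19), and
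$$\Gamma\le(\tfrac12+\lambda)\langle u_+\rangle+(\tfrac12-\lambda)\langle u_-\rangle+e^{-\Omega(K)} .$$
If $\lambda\le\frac12$, then $u_-=0$. If $\lambda>\frac12$, then $\langle u_-\rangle\ge\langle u_+\rangle-e^{-\Omega(K)}$ by (17) and Lemma 6(b). In either case, $\Gamma\le\kappa\langle u_+\rangle+e^{-\Omega(K)}$. By (20),
$$\limsup_{K\to\infty}K(\Delta_K-\Delta_\infty)\le\frac{\kappa\nu}{2(1-2\varepsilon)m^2}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
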